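# On the need for convexity in stochastic optimization under American constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mnif and Pham (2001) proved that expected utility has a maximizer when the amounts invested lie in a closed convex set $K$ and wealth must stay above a floor at all times. Without the floor, and for exponential utility, closedness of $K$ is known to suffice. We show that with the floor it does not, already in the Black–Scholes model with a constant positive income. If there is a minimal investment, small compared with the agent's risk tolerance, then no optimal strategy exists in any Brownian filtration. For a class of utilities containing the exponential, logarithmic and power functions, a nonempty closed set $K\subset\mathbb R^n$ is convex if and only if the problem has a solution for every drift and every translate of $K$ containing $0$. For one stock with drift $\mu>0$ and unit volatility, and exponential utility with risk aversion $\gamma$, we find all closed sets $K\ni0$ for which a solution exists: the infimum of the positive elements of $K$ must be $0$ or at least $2\mu/\gamma$.

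*MSC:* 93E20; 91G10; 60H10; 60J55

*Keywords:* Stochastic optimization; Nonconvex and state constraints; Labor income; Sticky Brownian motion; Pathwise uniqueness

## 1. Introduction

An agent who earns an income at rate $e>0$, and cannot borrow against it, faces the problem

$$\text{maximize } E[U(X_T)]\quad\text{subject to}\quad X_t=x+et+\int_0^t\theta_s\cdot dR_s\ge0,\quad \theta_t\in K,\quad 0\le t\le T.\tag{1.1}$$

Here $R$ is the return process of $n$ stocks and $\theta$ is the vector of amounts invested. The American constraint $X_t\ge0$ was studied in complete markets by He and Pagès (1993) and El Karoui and Jeanblanc (1998), and convex constraints on amounts by Cuoco (1997). Mnif and Pham (2001) treated both together. They proved existence for predictably convex families of semimartingales, which in (1.1) means convex sets $K$. Later general results, such as those of Larsen and Žitković (2013) on portfolio constraints and of Mostovyi and Sîrbu (2020) on borrowing constraints, also concern convex problems.

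There are good reasons to expect that convexity can be removed. Hu et al. (2005) proved, in Brownian models without a floor, that exponential utility has a maximizer under any closed constraint on amounts. They obtained the same for power and logarithmic utilities under closed constraints on proportions. See also Cheridito and Hu (2011), Nutz (2012) and, in discrete time, Pennanen et al. (2017).

We examine how far such an extension of the theorem of Mnif and Pham can go, in the Black–Scholes model. Our first two results concern smooth utilities with mild growth conditions and bounded absolute risk aversion on $[eT,\infty)$. Theorem 4.1 shows that a sufficiently small gap in $K$ at the origin destroys existence, for every initial capital and in every Brownian filtration. Theorem 4.2 is a converse to the existence theorem: every nonconvex closed set has a translate for which existence fails, for some drift. Our third result, Theorem 5.1, concerns one stock and exponential utility. It shows that the gap at the origin is then the only obstruction, so that a solution exists even when $K$ is the Cantor set.

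The obstruction is related to sticky Brownian motion. Chitashvili (1997) proved that its equation has no strong solution; see also Engelbert and Peskir (2014) and Bass (2014). Warren (1999), using a method of Tsirelson (1997), proved that no Brownian filtration carries it. Our Lemma 4.4 adapts their method to wealth processes, and we claim no novelty for that step. Sticky processes also arise as optimal states in contract theory (Zhu, 2013; Piskorski and Westerfield, 2016). Control problems without strong optimal controls have been built from equations without strong solutions; see Wang and Zhang (2018). In our examples all coefficients are constant and the utility is a standard one. The main new steps are a time-change argument, which needs no regularity of $K$ or of the value function, and the construction of a strong optimal feedback when there is no gap.

Section 2 sets up the problem and Section 3 gives examples. Section 4 contains the nonexistence theorem and the characterization of convexity. The exact criterion is stated in Section 5 and proved in Section 6.

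## 2. The optimization problem

Let $W$ be an $n$-dimensional Brownian motion on a stochastic basis $(\Omega,\mathcal F,\mathbb F,P)$ satisfying the usual conditions. We call $\mathbb F$ *Brownian* if it is generated, up to null sets, by a Brownian motion $B$ of any finite dimension and an independent random variable $\xi$ known at time $0$. The natural filtration $\mathbb F^W$ is the main example. The general case lets the agent randomize.

Fix $T>0$, $e>0$, $x\ge0$, $\mu\in\mathbb R^n$ and a closed set $K\subset\mathbb R^n$ containing $0$. The interest rate is zero and $R_t=\mu t+W_t$. A constant invertible volatility $\sigma$ reduces to this case on replacing $(K,\mu)$ by $(\sigma^\top K,\sigma^{-1}\mu)$.

Let $\mathcal A(x)$ be the set of progressively measurable $K$-valued processes $\theta$ with $\int_0^T|\theta_t|^2dt<\infty$ and

$$X_t=x+et+\int_0^t\theta_s\cdot(\mu\,ds+dW_s)\ge0,\qquad 0\le t\le T.$$

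We study

$$J(x)=\sup_{\theta\in\mathcal A(x)}E[U(X_T)].\tag{2.1}$$

**Assumption 2.1.** The function $U$ is $C^2$ on $(0,\infty)$, with $U'>0$, $U''\le0$ and $U(0):=U(0+)\ge-\infty$. For some $C>0$ and $\alpha\in(0,1)$,

$$U^+(w)\le C(1+w^\alpha),\qquad U^-(w/2)\le C(1+U^-(w)),\qquad w>0.$$

This assumption is in force throughout. It holds for exponential, logarithmic and power utilities. Under the risk-neutral measure $Q$ we have $E^Q[X_T]\le x+eT$. Hölder's inequality then bounds $E[U^+(X_T)]$ uniformly, so $U(x+eT)\le J(x)<\infty$.

Problem (2.1) is the labor income model of Mnif and Pham (2001, Section 3.3), except that $K$ need not be convex. Their Theorem 4.1 gives the following statement.

**(MP)** *If $K$ is convex and $\mathbb F=\mathbb F^W$, then (2.1) has a solution.*

A *weak strategy* is an element of $\mathcal A(x)$ on some other stochastic basis. To construct one, it suffices to give a $K$-valued $\theta$ and a continuous local martingale $M$, with $M_0=0$, such that

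$$d\langle M\rangle_t=|\theta_t|^2dt,\qquad x+et+\int_0^t\mu\cdot\theta_s\,ds+M_t\ge0.\tag{2.2}$$

Indeed, adjoin an independent Brownian motion $W^\circ$ and set
$$d\hat W=|\theta|^{-2}\theta\,dM+(\mathrm{Id}-|\theta|^{-2}\theta\theta^\top)\,dW^\circ,$$
with $0/0=0$. Then $\hat W$ is a Brownian motion and $M=\int\theta\cdot d\hat W$.

We use standard facts on time changes and local times; see Revuz and Yor (1999, Chapters V and VI). The local time $L^a(N)$ of a continuous semimartingale $N$ is taken right-continuous in $a$. Recall that $d\langle N\rangle$ does not charge $\{N=0\}$, and that

$$1_{\{N=0\}}\,dN=\tfrac12\,dL^0(N)\ge0\qquad\text{if }N\ge0.\tag{2.3}$$

Our nonexistence result rests on the following gap condition.

**(G)** There are $r>0$ and $b\in K\setminus\{0\}$ such that $2\mu\cdot\theta\le r|\theta|^2$ for all $\theta\in K$, with equality at $\theta=b$.

Equivalently, $0$ and $b$ are both nearest points of $K$ to $\mu/r$.

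## 3. Examples

### 3.1. Minimal investment

Condition (G) holds whenever $0$ is isolated in $K$ and $\mu\cdot\theta>0$ for some $\theta\in K$. Indeed, $2\mu\cdot\theta/|\theta|^2$ then attains a positive maximum on $K\setminus\{0\}$.

Consider one stock with drift $\mu>0$ and volatility $\sigma$, and take $K=\{0\}\cup[k,\infty)$ or $K=k\mathbb Z$. Then $r=2\mu/(\sigma^2k)$. For an agent with constant relative risk aversion $\varrho$, Theorem 4.1 shows that no optimal strategy exists in a Brownian filtration if

$$0<k<\frac{2\mu\,eT}{\varrho\,\sigma^2}.$$

The upper bound is twice the Merton amount for a wealth equal to the total income.

### 3.2. All-or-nothing investment

Let $n=1$, $K=\{0,k\}$ and $U(w)=-\exp(-\gamma w)$, with $0<\gamma k<2\mu$. The wealth of any weak strategy can be written as $X_t=x+et+\Gamma_{s(t)}$. Here $s(t)$ is the time spent in the market, $\Gamma_s=k(\mu s+\beta_s)$, and $\beta$ is a Brownian motion for which $s(T)$ is a stopping time. Put

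$$\lambda_s=\frac1e\max_{u\le s}\,(-x-eu-\Gamma_u)^+.$$

The constraint $X\ge0$ gives $\lambda_{s(t)}\le t-s(t)$. Hence $s(T)\le s^*(T)$, where $s^*$ is the inverse of $s\mapsto s+\lambda_s$. Since $U(x+eT+\Gamma_s)$ is a submartingale, the clock $s^*$ defines an optimal weak strategy. Its wealth solves

$$dX_t=e\,dt+k1_{\{X_t>0\}}(\mu\,dt+dW_t).$$

This is the equation of a sticky Brownian motion with drift.

Now impose only the European constraint that $X_T\ge0$ and $X$ is bounded below. This amounts to $X_t+e(T-t)\ge0$ for all $t$. The same submartingale shows that it is optimal to hold $k$ until $X_t+e(T-t)$ reaches $0$. That strategy is adapted to $\mathbb F^W$. In this example, then, the failure of existence is due to the American constraint.

## 4. Nonexistence and necessity of convexity

**Theorem 4.1.** *Let $\mathbb F$ be Brownian. Suppose that Assumption 2.1 and (G) hold, and that*

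$$-U''(w)<r\,U'(w),\qquad w\ge eT.\tag{4.1}$$

*Then problem (2.1) has no solution, for any $x\ge0$.*

**Theorem 4.2.** *Let $\mathbb F=\mathbb F^W$, and fix $x\ge0$, $e>0$ and $T>0$. Let $U$ satisfy Assumption 2.1, with $-U''/U'$ bounded on $[eT,\infty)$. For a nonempty closed set $K\subset\mathbb R^n$, the following are equivalent.*

1. *$K$ is convex.*
2. *For every $a\in K$ and $\mu\in\mathbb R^n$, problem (2.1) with constraint set $K-a$ has a solution.*

The proofs use four lemmas, in which the hypotheses of Theorem 4.1 are assumed. The first allows us to compare a solution with strategies on other bases.

**Lemma 4.1.** *Every weak strategy satisfies $E[U(X_T)]\le J(x)$.*

**Proof.** We may assume $E[U(X_T)]>-\infty$. Put $w_t=X_t+e(T-t)$ and $f(w)=(1-\exp(-rw))/r$, so that $\frac12\min(w,1/r)\le f(w)\le w$. By (G) and Itô's formula, $f(w_t)$ is a bounded supermartingale. As $U^-$ is convex and nonincreasing,

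$$U^-(w_t)\le E[U^-(f(X_T))\mid\mathcal F_t].$$

The variable $U^-(f(X_T))$ is integrable by Assumption 2.1. Thus the family $U^-(w_t)$ is uniformly integrable, and $E[U(X_T)]\le\liminf_{t\uparrow T}E[U(w_t)]$. It therefore suffices to fix $\eta\in(0,T)$, put $\varepsilon=e\eta$, and prove

$$E[U(\varepsilon+X_{T-\eta})]\le J(x).\tag{4.2}$$

Choose adapted step processes $\theta^m$ on deterministic grids of $[0,T-\eta]$, each taking finitely many values, with $\int|\theta^m-\theta|^2dt\to0$ in probability. We may take their values in $K$, since passing to a nearest point at most doubles the error.

Modify $\theta^m$ by closing the position, until the next grid time, whenever the wealth is at $-\varepsilon/2$. The resulting wealth $X^m$ starts at $x$ and stays in $[-\varepsilon/2,\infty)$. The modification is used with probability tending to $0$, so $X^m_{T-\eta}\to X_{T-\eta}$ in probability. By Fatou's lemma, the left side of (4.2) is at most $\liminf_mE[U(\varepsilon+X^m_{T-\eta})]$.

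For fixed $m$, this expectation is the reward of a policy in a finite-stage Markov decision problem. The state is the wealth, the action set is finite, and the terminal reward is bounded below. Transitions are driven by Brownian increments independent of the past. Backward induction gives a Borel feedback policy that does at least as well.

On the original basis, stay out of the market during $[0,\eta]$ and then run this policy with the increments of $W$ after $\eta$. The initial wait adds $\varepsilon$ to the wealth, so the strategy belongs to $\mathcal A(x)$. This proves (4.2). $\square$

In the next two lemmas, $\theta$ is a solution of (2.1), with wealth $X$. By (4.1), we can choose $\bar w\in(0,eT)$ such that $U''+rU'>0$ on $[\bar w,\infty)$. Define

$$\varphi_t=\min\left(1,\frac{|\theta_t|^2}{|b|^2}\right),\qquad I_t=\int_0^t(1-\varphi_u)\,du,\qquad \ell_t=\max_{u\le t}\left(I_u-\frac{X_u}e\right)^+\le I_t.$$

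The process $I$ is the time saved if positions smaller than $b$ are replaced by $b$, held more briefly. The part $\ell$ of this time must be spent waiting for income at the floor.

**Lemma 4.2.** *We have $\ell_T=I_T$ a.s. on $\{X_T>\bar w\}$.*

**Proof.** The process $Y=X-e(I-\ell)$ is nonnegative, and $d\ell$ is carried by $\{Y=0\}$. Since $d\langle Y\rangle=|\theta|^2dt$, we have $\theta=0$ a.e. on $\{Y=0\}$. Introduce the continuous nondecreasing clock

$$\Lambda_t=\int_0^t\varphi_u\,du+\ell_t=t-(I_t-\ell_t)\le t.$$

Let $\tilde\theta$ equal $0$ on $\{Y=0\}$, $b$ on $\{Y>0,\ |\theta|<|b|\}$, and $\theta$ elsewhere. On $\{Y>0\}$ we have $d\Lambda=\varphi\,dt$. Checking the three cases, with (G) in the second, gives

$$|\tilde\theta|^2d\Lambda=|\theta|^2dt,\qquad \mu\cdot\tilde\theta\,d\Lambda\ge\mu\cdot\theta\,dt.\tag{4.3}$$

Put $\tau_s=\inf\{t:\Lambda_t>s\}\wedge T$, $\mathcal G_s=\mathcal F_{\tau_s}$ and $\zeta=\Lambda_T$. Then $\zeta$ is a $(\mathcal G_s)$-stopping time, because $\{s<\zeta\}=\{\tau_s<T\}$. Also $\Lambda_{\tau_s}=s\wedge\zeta$. Set

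$$\hat\theta_s=\tilde\theta_{\tau_s}1_{\{s<\zeta\}},\qquad \hat M_s=\int_0^{\tau_s}\theta\cdot dW.$$

By (4.3), $\int\theta\cdot dW$ is constant on every interval where $\Lambda$ is constant. Hence $\hat M$ is a continuous local martingale starting at $0$, with $d\langle\hat M\rangle=|\hat\theta|^2ds$. The corresponding wealth satisfies

$$\hat X_s\ge X_{\tau_s}+e(s-\tau_s)=Y_{\tau_s}+e(s-\zeta)^+\ge0.\tag{4.4}$$

By (2.2) we have a weak strategy. Its terminal wealth is $\mathcal G_\zeta$-measurable, and $\hat X_T\ge X_T$ because $\tau_T=T$.

Suppose that $H=\{\zeta<T,\ \hat X_T>\bar w\}$ has positive probability. On $H$, hold $b$ from time $(\zeta+T)/2$. Close this position at $T$, or earlier if the absolute value of its gain $g$ reaches

$$\min\{e(T-\zeta)/2,\ \hat X_T-\bar w\}.$$

The wealth remains nonnegative by (4.4). While the position is held, $U(\hat X_T+g)$ has drift $\frac12|b|^2(U''+rU')(\hat X_T+g)>0$. Given $\mathcal G_\zeta$, its argument stays in a compact subset of $[\bar w,\infty)$. Thus the conditional expected utility strictly increases on $H$, which contradicts Lemma 4.1.

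Finally, $H$ contains $\{\ell_T<I_T,\ X_T>\bar w\}$. $\square$

**Lemma 4.3.** *Let $t_0=T-\bar w/e>0$. Then $|\theta_t|\ge|b|$ holds $dt\otimes P$-a.e. on $\{t\le t_0,\ X_t>0\}$.*

**Proof.** Let $E_s=\{X>0\text{ on }[s,T],\ X_T>\bar w\}$. We first show that

$$P(E_s\mid\mathcal F_s)>0\quad\text{a.s. on }\{X_s>0\},\qquad s\le t_0.\tag{4.5}$$

Put $H=\{X_s>0,\ P(E_s\mid\mathcal F_s)=0\}$ and $\tau=\inf\{u\ge s:X_u=0\}\wedge T$. Almost surely on $H$, either $X_\tau=0$, or $\tau=T$ and $X_T\le\bar w\le e(T-s)$. In both cases $X_\tau<X_s+e(\tau-s)$. Replacing $\theta$ by $0$ during $(s,\tau]$ on $H$ therefore preserves admissibility and strictly increases $X_T$ on $H$. Optimality gives $P(H)=0$.

Next, if $E_s$ occurs and $I_T>I_s$, then

$$\ell_T=\max\Big\{\ell_s,\ \max_{s\le u\le T}(I_u-X_u/e)\Big\}<I_T.$$

By Lemma 4.2, $\varphi=1$ a.e. on $[s,T]$, a.s. on $E_s$. This holds simultaneously for all rational $s$. By continuity of $X$, a path in $E_s$ with $s>0$ belongs to $E_{s'}$ for some rational $s'<s$. Hence $1_{E_s}(1-\varphi_s)=0$ holds $ds\otimes P$-a.e. Conditioning on $\mathcal F_s$ and using (4.5) completes the proof. $\square$

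The last lemma is the only place where the filtration matters. Its proof uses the coupling method of Tsirelson (1997) and Warren (1999).

**Lemma 4.4.** *For every $\theta\in\mathcal A(x)$, we have $\int_0^T1_{\{X_t=0\}}dt=0$ a.s.*

**Proof.** By martingale representation, $dX=m\,dt+\sigma\cdot dB$, with $m=e+\mu\cdot\theta$ and $|\sigma|=|\theta|$. In particular, $\sigma=0$ and $m=e$ a.e. on $\{X=0\}$.

Take $\rho\in(0,1)$ and an independent copy $B^\circ$ of $B$, and put $B'=\rho B+\sqrt{1-\rho^2}B^\circ$. Let $(X',m',\sigma')$ be obtained from $(\xi,B')$ as $(X,m,\sigma)$ is from $(\xi,B)$. We work in the filtration of $(\xi,B,B^\circ)$ and write $S=X+X'$ and $\Delta=X-X'$. On $\{S>0\}$, set $u=X/S$ and

$$q=\frac{(1-u)^2|\sigma|^2+u^2|\sigma'|^2-2\rho u(1-u)\,\sigma\cdot\sigma'}S\ge(1-\rho)\,u^2(1-u)^2\,\frac{|\sigma|^2+|\sigma'|^2}S.$$

For $g\in C^2[0,1]$, the process $Sg(u)$, set to $0$ on $\{S=0\}$, is a continuous semimartingale. Indeed, it is a difference of convex Lipschitz functions of $(X,X')$. On $\{S>\delta\}$, Itô's formula gives

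$$d(Sg(u))=\big(g(u)+(1-u)g'(u)\big)dX+\big(g(u)-ug'(u)\big)dX'+\tfrac12g''(u)\,q\,dt.$$

Take $g(u)=u^2$ and let $\delta\downarrow0$. Dominated convergence for the stochastic integrals yields $\int_0^T1_{\{S>0\}}q\,dt<\infty$.

Now let $\psi=Su^4(1-u)^4$. The same formula gives $d\langle\psi\rangle/\psi\le C(1-\rho)^{-1}q\,dt$ on $\{\psi>0\}$. Hence $\int_0^\infty L_T^a(\psi)\,da/a<\infty$, and so $L^0_T(\psi)=0$. By (2.3), $1_{\{S=0\}}d\psi=0$.

The process $2|\Delta|+(16/3)^4\psi-S$ is nonnegative, as one sees by separating $u\in[1/4,3/4]$ from its complement. It vanishes on $\{S=0\}$. Applying (2.3) to it and to $|\Delta|$, we obtain

$$e\int_0^T1_{\{X=X'=0\}}dt\le\int_0^T1_{\{\Delta=0\}}\,d|\Delta|=|\Delta_T|-\int_0^T\operatorname{sgn}(\Delta)\,d\Delta,\tag{4.6}$$

where $\operatorname{sgn}0=0$.

Let $\rho\uparrow1$. The pair $(\xi,B')$ has a fixed law and converges to $(\xi,B)$. By Lusin's theorem, $(m',\sigma',1_{\{X'=0\}})$ converges in probability to $(m,\sigma,1_{\{X=0\}})$ in $L^1[0,T]\times L^2[0,T]\times L^1[0,T]$. Thus $\int_0^T|m-m'|\,dt$ and $\langle\Delta\rangle_T$ tend to $0$ in probability, and so does the right side of (4.6). The left side tends to $e\int_0^T1_{\{X=0\}}dt$. $\square$

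**Proof of Theorem 4.1.** Suppose that $\theta$ is a solution. By Lemmas 4.3 and 4.4, $|\theta|\ge|b|$ a.e. on $[0,t_0]$. Put $M=\int\theta\cdot dW$ and $c=e/|b|^2+r/2$. Then (G) gives

$$0\le X_t\le x+M_t+c\langle M\rangle_t\quad(t\le t_0),\qquad \langle M\rangle_{t_0}\ge|b|^2t_0.$$

The Dambis–Dubins–Schwarz Brownian motion $\beta$ of $M$ therefore satisfies $x+\beta_s+cs\ge0$ on $[0,|b|^2t_0]$ almost surely. This is impossible. $\square$

**Proof of Theorem 4.2.** The implication $(1)\Rightarrow(2)$ is (MP).

Conversely, suppose that $K$ is not convex. By the Bunt–Motzkin theorem (Motzkin, 1935), a nonempty closed set is convex if every point of $\mathbb R^n$ has a unique nearest point in it. So some $y\in\mathbb R^n$ has two distinct nearest points $a,a'\in K$. This means that

$$2(y-a)\cdot\theta\le|\theta|^2,\qquad\theta\in K-a,$$

with equality at $b=a'-a$. Choose $r>\sup_{w\ge eT}(-U''/U')(w)$ and $\mu=r(y-a)$. Then Theorem 4.1 applies to $K-a$. $\square$

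**Remark 4.1.** For $U(w)=-\exp(-\gamma w)$, the translation can be absorbed into the floor. Keep $K$ itself, remove the income, give $R$ the drift $\mu+\gamma a$, and require

$$x+\int_0^t\theta\cdot dR\ge a\cdot R_t-et,\qquad 0\le t\le T.$$

Under the measure with density proportional to $\exp(-\gamma a\cdot W_T)$, the problem for the surplus over this floor is (2.1) with data $(K-a,\mu)$, up to a positive factor. Hence every nonconvex closed $K$ has a portfolio insurance problem with exponential utility and no solution. The existence theorem of Hu et al. (2005) thus extends to all such floors only when $K$ is convex.

## 5. An exact criterion for one stock

Theorem 4.2 concerns all translates of $K$. For a fixed set, much less than convexity may suffice.

**Theorem 5.1.** *Let $n=1$, $\mu>0$ and $U(w)=-\exp(-\gamma w)$ with $\gamma>0$, and let $\mathbb F$ be Brownian. Let $K\subset\mathbb R$ be closed with $0\in K$, and put*

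$$k=\inf\big(K\cap(0,\infty)\big),\qquad\inf\emptyset=\infty.$$

*For any $x\ge0$, $e>0$ and $T>0$, the following hold.*

1. *If $k\ge2\mu/\gamma$, then $\theta=0$ solves (2.1).*
2. *If $0<k<2\mu/\gamma$, then (2.1) has no solution.*
3. *If $k=0$, then (2.1) has an $\mathbb F^W$-adapted solution $\theta_t=\pi(t,X_t)$, where $\pi$ is bounded and nondecreasing in each variable.*

**Remark 5.1.** A solution exists for $K=\{0\}\cup\{2^{-j}:j\ge0\}$. None exists for its finite subsets $\{0\}\cup\{2^{-j}:0\le j\le m\}$ once $2^{-m}<2\mu/\gamma$. In case (3), no condition is placed on the rate at which $K$ accumulates at $0$.

**Remark 5.2.** Exponential utility is used in (3) to make the risk aversion of the value function monotone in both time and wealth. We do not claim (3) for other utilities.

## 6. Proof of Theorem 5.1

In case (1), $\mu\theta\le\gamma\theta^2/2$ on $K$. Hence $U(X_t+e(T-t))$ is a bounded supermartingale for every admissible strategy, and $\theta=0$ is optimal. Case (2) is Theorem 4.1 with $b=k$ and $r=2\mu/k$.

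From now on, $k=0$. For $a\ge\gamma$, define

$$h(a)=\max_{\theta\in K}\left(\mu\theta-\tfrac12a\theta^2\right),\qquad F(a)=a(e+h(a)),$$

and let $\vartheta(a)$ be the smallest maximizer. Since $k=0$, we have $0<h(a)\le\mu^2/(2a)$ and $0<\vartheta(a)<2\mu/a$. The function $\vartheta$ is nonincreasing, $h$ is convex, and

$$h(a)-h(a')\ge\tfrac12\vartheta(a')^2(a'-a),\qquad\gamma\le a\le a'.\tag{6.1}$$

Almost everywhere, $h'=-\vartheta^2/2$ and $F'=e+\mu\vartheta-a\vartheta^2\in[e-\mu\vartheta,\,e+\mu\vartheta]$. Thus $h$ and $F$ are Lipschitz, $ea\le F(a)\le Ca$, and

$$\delta F-h\ \text{ is nondecreasing for }0<\delta\le2e/\mu^2.\tag{6.2}$$

We construct the value function from its absolute risk aversion $A(s,x)$, where $s$ is the remaining time. Formally $A_s=-h(A)_{xx}+F(A)_x$, with $A=\infty$ at $x=0$. Comparison arguments for the related risk tolerance equation appear in Xia (2011). As $h$ need not be smooth, we use a monotone difference scheme.

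**Lemma 6.1.** *There are continuous functions $A\ge\gamma$ and $z$ on $[0,T]\times(0,\infty)$ with the following properties.*

1. *$A$ is nondecreasing in $s$ and nonincreasing in $x$. It is locally Lipschitz in $x$, uniformly in $s$, and integrable in $x$ near $0$.*
2. *$z$ is locally Lipschitz and bounded on $[0,T]\times(0,1]$, with $z_x=A$ and $z(0,x)=\gamma x$.*
3. *The function $q(s,x)=h(A(s,x))-\int_0^xF(A(s,y))\,dy$ is concave in $x$, and*

$$\int_0^sq(u,x)\,du=\int_0^x(\gamma y-z(s,y))\,dy.\tag{6.3}$$

**Proof.** Extend $h$ and $F$ by their values at $\gamma$ to $(-\infty,\gamma)$, and take $0<\delta\le\min(1,2e/\mu^2)$. For $i\ge1$, consider

$$\dot A_i=\frac{\Phi_i-\Phi_{i+1}}\delta,\qquad \Phi_i=\frac{p_i-p_{i-1}}\delta-F(A_i),\qquad A_i(0)=\gamma,\tag{6.4}$$

where $p_i=h(A_i)$ and $p_0=0$. The right side is Lipschitz on $\ell^\infty$. By (6.2), its $i$th component is nondecreasing in the neighboring coordinates. It becomes order preserving after adding a large multiple of the identity, so Picard iteration gives the comparison principle.

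*Monotonicity.* The constant sequence $\gamma$ is a subsolution, so $A_i\ge\gamma$. Comparison with time translates then gives $\dot A_i\ge0$. The shifted sequence $(A_{i+1})$ solves (6.4) with $p_0$ replaced by $h(A_1)>0$, so it is a subsolution too. Hence $A_{i+1}\le A_i$.

*An upper barrier.* Let $a_*$ minimize $F$ on $[\gamma,\infty)$. Start from $\bar A_0=\infty$, with $h(\infty)=0$. The intermediate value theorem gives successively finite numbers $\bar A_i\in[a_*,\bar A_{i-1}]$ such that

$$h(\bar A_i)-h(\bar A_{i-1})=\delta\big(F(\bar A_i)-F(a_*)\big).$$

This sequence is stationary for the differential equation, so $A_i\le\bar A_i$. If $\bar A_i\ge M\ge2F(a_*)/e$, the right side is at least $\delta e\bar A_i/2$. Summing over such indices gives

$$\delta\sum_iA_i1_{\{A_i\ge M\}}\le\frac{2h(M)}e,\qquad M\ge\frac{2F(a_*)}e.\tag{6.5}$$

In particular $A_i\le C(1+1/(i\delta))$, with $C$ independent of $\delta$.

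*Compactness.* Since $\dot A_i\ge0$, the sequence $\Phi_i$ is nonincreasing. Also $\Phi_i\ge-F(A_i)$, and

$$i\delta\,\Phi_i\le\delta\sum_{j\le i}\Phi_j=p_i-\delta\sum_{j\le i}F(A_j)\le h(\gamma).\tag{6.6}$$

Thus $\Phi_i$ and $(p_i-p_{i-1})/\delta$ are uniformly bounded when $i\delta$ ranges over a compact subset of $(0,\infty)$. By (6.1), so is $(A_i-A_{i-1})/\delta$. Define

$$z_i(s)=\gamma i\delta-\int_0^s\Phi_{i+1}(u)\,du,\qquad i\ge0.$$

Then $z_i-z_{i-1}=\delta A_i$. Interpolate $z_i$ and $A_i$ linearly in $x=i\delta$. The interpolants of $z_i$ are locally bounded and locally Lipschitz in $(s,x)$, uniformly in $\delta$. By (6.5), they are also uniformly bounded for $x\le1$.

Locally, $A_i$ differs by $O(\eta+\delta)$ from a difference quotient of $z$ over a distance $\eta$. Hence the interpolants of $A_i$ are locally equicontinuous in both variables. Along a subsequence $\delta\to0$, both families converge locally uniformly, and the limits satisfy (1) and (2).

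Since $h(M)\to0$, estimate (6.5) gives uniform integrability near $x=0$. So the partial sums $\delta\sum_{j\le i}\Phi_j$ in (6.6), which are concave in $i$, converge to $q$. Integrating them in time and using the definition of $z_i$ gives (6.3). $\square$

Define the feedback

$$\pi(t,x)=\vartheta(A(T-t,x))\quad(x>0),\qquad\pi(t,x)=0\quad(x\le0).$$

It takes values in $K\cap[0,2\mu/\gamma]$, is positive for $x>0$, and is nondecreasing in both variables. The next estimate prevents the wealth from sticking at the floor.

**Lemma 6.2.** *For all $t<T$ and $\eta>0$, we have $\int_0^\eta\pi(t,x)^{-2}dx=\infty$. In particular, $\pi(t,0+)=0$.*

**Proof.** Since $q(s,\cdot)$ is concave and $q(s,0+)\ge0$, the ratio $q(s,x)/x$ increases as $x\downarrow0$. By (6.3), its integral over $s\in[0,T]$ stays bounded. Its limit $c(s)$ is therefore finite for a.e. $s$.

Fix such an $s$. Then $q(s,0+)=0$, so $A(s,0+)=\infty$. Moreover $q_x\le c(s)$. With (6.1), this gives, for a.e. $x$,

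$$-\tfrac12\vartheta(A)^2A_x\le h(A)_x\le c(s)+F(A)\le c'(s)A,$$

where $c'(s)<\infty$. Thus $-(\log A)_x\le2c'(s)\vartheta(A)^{-2}$. Integration proves the claim for a.e. $t$. Monotonicity of $\pi$ in $t$ extends it to every $t<T$. $\square$

**Lemma 6.3.** *The equation*

$$dX_t=e\,dt+\pi(t,X_t)(\mu\,dt+dW_t),\qquad X_0=x\ge0,\tag{6.7}$$

*has a strong solution on $[0,T]$. This solution is nonnegative and spends zero time at $0$.*

**Proof.** Under $Q$, the process $\mu t+W_t$ is a Brownian motion. We may therefore omit the term $\mu\,dt$. By the Yamada–Watanabe theorem, strong existence follows from weak existence and pathwise uniqueness.

*Behavior at zero.* Any solution is nonnegative, since it would increase at rate $e$ while negative. For $t<T$, monotonicity of $\pi$ and the occupation formula give

$$\int_0^\infty\frac{L^y_t(X)}{\pi(t,y)^2}\,dy=\int_0^t1_{\{X_u>0\}}\frac{\pi(u,X_u)^2}{\pi(t,X_u)^2}\,du\le t.$$

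Lemma 6.2 forces $L^0_t(X)=0$. By (2.3), $e\int_0^t1_{\{X_u=0\}}du=0$.

*Weak existence.* For $v>0$, put $y_v(t)=\inf\{y:\pi(t,y)>v\}\in[0,\infty]$. This function is nonincreasing. Let $y_{v,N}$ be the right-continuous version of $y_v\wedge N$. It differs from $y_v\wedge N$ at countably many times at most, and has total variation at most $N$.

Let $X^m$ solve the equation with the Lipschitz coefficient $m\int_{y-1/m}^y\pi(t,y')\,dy'$. The coefficients are uniformly bounded, so the pairs $(X^m,\langle X^m\rangle)$ are tight. For any limit, $X_t-et$ is a continuous martingale. The Skorokhod representation and Fatou's lemma give

$$\pi_-(t,X_t)^2dt\le d\langle X\rangle_t\le\pi_+(t,X_t)^2dt,$$

where $\pi_\pm$ are the one-sided limits in space.

Suppose $t<T$ and $\pi_-(t,y)<\pi_+(t,y)$. Then $y>0$ by Lemma 6.2, and $y=y_v(t)$ for some rational $v>0$. Since $X-y_{v,N}$ is a semimartingale, $d\langle X\rangle$ does not charge $\{X=y_{v,N}\}$. As $\pi_->0$ for $y>0$, the process $X$ spends zero time at these discontinuities. Hence $d\langle X\rangle_t=\pi(t,X_t)^2dt$, which gives a weak solution.

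*Pathwise uniqueness.* We use the local time method of Le Gall (1983). Let $X$ and $X'$ be solutions with the same noise and initial value. Then $\Delta=X-X'$ is a square-integrable martingale, so $E|\Delta_t|=E[L^0_t(\Delta)]$. It suffices to show that $dL^0(\Delta)=1_{\{\Delta=0\}}d|\Delta|$ vanishes.

Applying (2.3) to $X+X'-|\Delta|\ge0$ gives

$$\int_0^T1_{\{X=X'=0\}}\,d|\Delta|\le\int_0^T1_{\{X=X'=0\}}\,d(X+X')=0.$$

It remains to treat $\{X=X'>0\}$. On $D_N=\{1/N<X'<X<N\}$, we have

$$0\le\pi(t,X_t)-\pi(t,X'_t)\le\int_0^{2\mu/\gamma}1_{\{X'_t\le y_v(t)\le X_t\}}\,dv.\tag{6.8}$$

For $\lambda\in[0,1]$, put $Z^\lambda=X'+\lambda\Delta-y_{v,N}$. Its martingale part has bounded volatility, which is at least $\pi(0,1/N)>0$ on $D_N$. Its finite variation part has total variation at most $eT+N$. The Meyer–Tanaka formula therefore bounds $E[L^a_T(Z^\lambda)]$ uniformly in $a$, $\lambda$ and $v$.

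On $D_N\cap\{X'\le y_v\le X\}$, outside countably many times,

$$\frac1\Delta\le\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\int_0^11_{\{|Z^\lambda|\le\varepsilon\}}\,d\lambda.$$

Fatou's lemma and the occupation formula give

$$E\int_0^T1_{D_N}1_{\{X'\le y_v\le X\}}\frac{dt}\Delta\le C_N,$$

with $C_N$ independent of $v$. By (6.8), $\int_0^T1_{D_N}\Delta^{-1}d\langle\Delta\rangle<\infty$ a.s. For any continuous $f\ge0$ with compact support in $(0,\infty)^2$, it follows that

$$\int_0^\infty\left(\int_0^Tf(X,X')\,dL^a(\Delta)\right)\frac{da}a<\infty.$$

The inner integral is continuous in $a$, so it vanishes at $a=0$. Thus $L^0(\Delta)=0$ and $X=X'$. $\square$

**Proof of Theorem 5.1(3).** Differentiating (6.3) gives $z_s=F(A)-h(A)_x$ a.e. Since $z_x=A$, this can be written as

$$\partial_s\exp(-z)=\partial_x\big[(e+h(A))\exp(-z)\big]\quad\text{a.e.}$$

Define

$$V(s,x)=U(x)+\gamma\int_0^s\big(e+h(A(u,x))\big)\exp(-z(u,x))\,du.$$

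The preceding identity and the continuity of $A$ and $z$ give

$$V_x=\gamma\exp(-z),\qquad V_{xx}=-AV_x,\qquad V_s=(e+h(A))V_x.$$

Thus $V$ is $C^{1,2}$ on $[0,T]\times(0,\infty)$. Since $z\ge\gamma x-C$, both $V$ and $V_x$ are bounded, and $V$ extends continuously to $x=0$.

Let $\theta\in\mathcal A(x)$ and $\varepsilon>0$. By Itô's formula, the bounded process $V(T-t,X_t+\varepsilon)$ has drift

$$V_x\left[\mu\theta_t-\tfrac12A\theta_t^2-h(A)\right]\le0,\tag{6.9}$$

where $V_x$ and $A$ are evaluated at $(T-t,X_t+\varepsilon)$. It is therefore a supermartingale. Letting $\varepsilon\downarrow0$ gives $J(x)\le V(T,x)$.

Now let $X$ solve (6.7) and take $\theta_t=\pi(t,X_t)$, which belongs to $\mathcal A(x)$. By Lemma 6.3, $X_t>0$ for a.e. $t$. At such times, the bracket in (6.9) lies in $[-h(\gamma),0]$, because $A$ is nonincreasing in $x$. It tends to $0$ as $\varepsilon\downarrow0$, because $A$ is continuous. The stochastic integral in Itô's formula has a bounded integrand. Dominated convergence now gives $E[U(X_T)]=V(T,x)$, so $\theta$ is optimal. $\square$
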